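# The Optimal Error of Private Selection for Every Symmetric Sensitivity Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private selection rule receives the scores of $d$ candidates and must name one whose score is nearly maximal. Its error is governed by (1) the privacy parameters $(\varepsilon,\delta)$ and (2) the set $K$ of changes that one record can make to the score vector. We determine the optimal error, up to universal constants, for every $K$ that constrains only magnitudes and treats all candidates alike. It equals $1/\varepsilon$ times the largest value of $\sum_k g_k/k$, where $g$ is the sorted coordinatewise maximum of $\lceil\varepsilon/\delta\rceil$ members of $K$. For $\ell_p$ sensitivity this is $\min\{\ln d,\ p+\ln(\varepsilon/\delta)\}/\varepsilon$. The formula also decides exactly when the error can be independent of the number of candidates. Our mechanism builds on the piecewise linear soft-max of Epasto, Mahdian, Mirrokni and Zampetakis, and its error bound holds with probability one. No rule that adds i.i.d. continuous noise and reports the maximum is optimal for all $K$. We extend the result to unequal sensitivities and apply it to private learning.

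## 1 Introduction

Private selection is the task of choosing a high-scoring candidate when the scores depend on sensitive data. It is a basic step in private learning [KLNRS11, BNS13, BNSV15], hyperparameter tuning [LT19] and frequent itemset mining [CHS14]. In these applications the number $d$ of candidates, called the *range*, is often enormous.

The standard tool is the exponential mechanism [MT07]. If a record changes each score by at most one, its expected error is $O(\ln d/\varepsilon)$. Under pure differential privacy the $\ln d$ is necessary even when a record touches a single score. Under approximate differential privacy it can sometimes be avoided: when few candidates are near the top [CHS14], or when a record touches few scores [BNS13, BNSV15]. Between sparse changes and arbitrary bounded changes lie many natural constraints, such as a bound on an $\ell_p$ norm. Which of them allow an error independent of the range, and what is the optimal error?

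We answer both questions for all symmetric constraints. The answer uses the *harmonic norm* $\sum_k h_k^*/k$, where $h_k^*$ is the $k$-th largest magnitude in $h$. Take any $\lceil\varepsilon/\delta\rceil$ permitted changes and form their coordinatewise maximum. The optimal error is the largest harmonic norm obtainable this way, divided by $\varepsilon$.

In particular, the range is irrelevant exactly when the permitted changes have bounded harmonic norm. A record may move every score, with the $k$-th largest move as big as $1/\ln^{1.01}(k+1)$, and the error stays bounded. With $1/\ln(k+1)$ it grows like $\ln\ln d$.

The idea behind the upper bound comes from Epasto, Mahdian, Mirrokni and Zampetakis [EMMZ20]. Their function PLSoftMax never picks a candidate far from the top, and it gives the candidate of rank $k$ an influence proportional to $1/k$. This yields dimension-free stability in total variation. As a privacy guarantee, however, it costs an error proportional to $1/\delta$. We split every change into two parts. One lies under a fixed envelope, and we hide it by softening the cutoff of PLSoftMax. The other has such a small harmonic norm that stability in total variation suffices. A matching lower bound follows from exchanging candidates between the steps of a staircase.

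We also treat candidates with unequal sensitivities. The result stays tight under any rescaling of the coordinates. With no symmetry at all, we determine the error only within a factor $O(\ln\ln d)$.

### 1.1 Related Work

Range-independent selection was studied by Beimel, Nissim and Stemmer [BNS13] and by Chaudhuri, Hsu and Song [CHS14]. The formulation through a general set $K$ is ours. The large margin mechanism of [CHS14] pays the logarithm of the number of near-maximizers, which can be $d$. The choosing mechanism [BNS13, BNSV15] applies when each of $n$ records raises at most $s$ scores. Its error is $O(\varepsilon^{-1}\ln(sn/(\beta\varepsilon\delta)))$ with probability $1-\beta$. Additive scores can be made sparse by discarding tiny contributions, but the resulting bounds grow with $n$.

One can also release all scores with bounded noise [GDGK20, DK22]. This removes $d$ for $\ell_1$ sensitivity. For $\ell_p$ sensitivity with $p>2$, releasing all scores requires error polynomial in $d$ [BUV14].

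Packing arguments give the lower bound $\Omega(\varepsilon^{-1}\ln\min\{d,\varepsilon/\delta\})$ [CHS14]. Lower bounds for $\ell_\infty$ sensitivity appear in [BU17, SU17, EMMZ20]. Unequal sensitivities are studied in [RS16, ALMW25]. We know of no earlier tight bound for $2<p<\infty$, or for general symmetric constraints.

Our symmetrization step is the one in [EMMZ20]. Samakhoana and Grimmer [SG25] combine it with geometrically growing blocks to bound convex smoothings of the maximum. A uniform choice above a random threshold is also used in replicable learning [BGH+23].

## 2 Definitions and Preliminaries

Throughout, $d\ge2$, $0<\varepsilon\le1$, $0<\delta\le\varepsilon/64$, and
$$m=\lceil\varepsilon/\delta\rceil .$$
The symbols $O,\Omega,\asymp$ hide only universal constants. We write $\eta(n)=\sum_{k\le n}1/k$, with $\eta(0)=0$.

**Soft-max functions.** We use the terminology of [EMMZ20]. A soft-max function $f$ maps $x\in\mathbb R^d$ to a distribution on $[d]$, and $f_S(x)$ is the probability of $S\subseteq[d]$. It is *$\alpha$-approximate* if $\langle f(x),x\rangle\ge\max_i x_i-\alpha$ for all $x$. It is *$\alpha$-approximate in the worst case* if $f_i(x)>0$ implies $x_i\ge\max_jx_j-\alpha$.

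**Sensitivity sets.** A sensitivity set is a compact $K\subset\mathbb R^d$ such that $h\in K$ and $|g|\le|h|$ coordinatewise imply $g\in K$. It need not be convex. We assume that $b_i=\max_{h\in K}|h_i|$ is positive for every $i$, and we put $b=\max_ib_i$. The set is *symmetric* if it is closed under permutations of the coordinates.

**Privacy.** The function $f$ is *private for $K$* if
$$f_S(x)\le e^\varepsilon f_S(y)+\delta\qquad\text{for all }S\text{ and all }x-y\in K .$$
Such an $f$ gives an $(\varepsilon,\delta)$-differentially private algorithm for any scores that change by a member of $K$ between neighboring data sets. If $x-y$ is a sum of $n$ members of $K$, iteration gives
$$f_S(x)\le e^{n\varepsilon}f_S(y)+(e^{n\varepsilon}-1)\,\delta/\varepsilon. \tag{1}$$
Let $\operatorname{err}(K)$ be the infimum of the $\alpha$ for which a private $\alpha$-approximate function exists. Define $\operatorname{err}_{\rm wc}(K)$ likewise with worst-case approximation.

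**Harmonic norm and width.** Let $h_1^*\ge\dots\ge h_d^*$ be the sorted magnitudes of $h$, and let $n_h(u)=\#\{i:|h_i|>u\}$. The harmonic norm is the Lorentz norm
$$\|h\|_H=\sum_{k}\frac{h_k^*}{k}=\int_0^\infty\eta(n_h(u))\,du .$$
With $\vee$ denoting the coordinatewise maximum, the *harmonic width of order $r$* is
$$\omega_r(K)=\max_{h^1,\dots,h^r\in K}\big\|\,|h^1|\vee\dots\vee|h^r|\,\big\|_H .$$
It is nondecreasing in $r$ and at least $b$. By the triangle inequality, $\omega_{jr}\le j\,\omega_r$.

## 3 The Exponential Mechanism and PLSoftMax

The first of our two starting points ignores everything about $K$ except $b$.

**Theorem 3.1 ([MT07]).** The function $f_i(x)\propto\exp(\varepsilon x_i/(2b))$ is private for $K$ and $(2b\ln d/\varepsilon)$-approximate.

The second is PLSoftMax with parameter $\alpha$. It is $\alpha$-approximate in the worst case and $2(p+1)/\alpha$-Lipschitz from $\ell_p$ to $\ell_1$ [EMMZ20]. If $x$ is sorted and exactly $k$ scores are within $\alpha$ of $x_1$, it gives candidate $i\le k$ the probability
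$$\frac1k+\frac1\alpha\Big(\frac{x_i}{i}-\frac{x_1}{k}-\sum_{j=i+1}^k\frac{x_j}{j(j-1)}\Big)
=\frac1\alpha\Big(\sum_{j=i}^{k-1}\frac{x_j-x_{j+1}}{j}+\frac{x_k-x_1+\alpha}{k}\Big).$$
The right side describes a simple experiment: draw a threshold uniformly from $[x_1-\alpha,x_1]$, and choose uniformly among the candidates above it. When the threshold passes the candidate of rank $j$, the distribution moves by $1/j$ in total variation. This is where the harmonic norm comes from.

## 4 HSoftMax: A Private Soft-Max Function with Optimal Error

### 4.1 Construction of HSoftMax

Write $\omega=\omega_m(K)$. The construction starts from the following splitting. The proofs for this subsection are in Appendix A.

**Lemma 4.1.** There is a vector $g$ with $b=g_1\ge\dots\ge g_d\ge0$ and $\|g\|_H\le3\omega$ such that every $h\in K$ can be written as $h=h'+h''$, where
$$(h')^*\le g\qquad\text{and}\qquad\|h''\|_H\le2\omega/m .$$

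Put $\lambda=\varepsilon/16$, $\beta_k=1/(mk^2)$ and $g_{d+1}=0$. Define the strictly decreasing function
$$\psi(v)=\frac1\lambda\sum_{k=1}^d(g_k-g_{k+1})\ln\frac{1+\beta_k}{v+\beta_k},\qquad v\in[0,1],$$
and let $R=\psi(0)$. The *soft step* $\phi$ equals $1$ on $(-\infty,0]$, equals $\psi^{-1}$ on $[0,R]$, and equals $0$ on $[R,\infty)$.

**Definition 4.2 (HSoftMax).** Let $L=(b/\lambda)\ln(1+m)$. On input $x$:

1. Draw $U$ uniformly from $[0,\omega/\lambda]$. Independently, draw $Z\in[0,2L]$ with density proportional to $e^{-\lambda|z-L|/b}$.
2. Set $\tau=\max_ix_i-U-Z$.
3. Output $i$ with probability proportional to $\phi(\tau-x_i)$.

A top candidate has weight $1$, so the last step is well defined. The variable $Z$ is the truncated Laplace noise of [GDGK20]. Without $Z$, and with a hard step in place of $\phi$, this is PLSoftMax.

**Theorem 4.3.** For every sensitivity set $K$:

1. HSoftMax is $\alpha$-approximate in the worst case, with $\alpha=\frac{16}{\varepsilon}\big(7\,\omega_m(K)+3b\ln(2m)\big)$.
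2. HSoftMax is private for $K$.

### 4.2 Lower Bounds and Comparison with the Noisy Maximum

Our main theorem says that HSoftMax is optimal when $m\le d$, and that the exponential mechanism is optimal in expectation when $m>d$. For worst-case error, HSoftMax is optimal in both regimes. The proofs for this subsection are in Appendix B.

**Theorem 4.4.** For every symmetric sensitivity set $K$,
$$\operatorname{err}(K)\asymp\frac{\omega_m(K)}{\varepsilon},\qquad
\operatorname{err}_{\rm wc}(K)\asymp\frac{\omega_m(K)+b\ln m}{\varepsilon}.$$

The regime $0\le\varepsilon<64\delta\le1$ follows as well. There, $(\varepsilon,\delta)$-privacy implies $(64\delta,\delta)$-privacy and is implied by $(\delta/4,\delta/256)$-privacy. Both errors are therefore of order $\omega_1(K)/\delta$.

A *noisy maximum* outputs $\arg\max_i(x_i+Z_i)$, where the $Z_i$ are i.i.d. with a continuous distribution function. This includes the exponential mechanism, as well as Laplace, Gaussian and bounded noise. Every such rule pays for the whole envelope of $K$.

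**Theorem 4.5.** Let $K$ be symmetric, and let $a_k=\max_{h\in K}h_k^*$. If a noisy maximum is private for $K$ and $\alpha$-approximate, then $\alpha=\Omega(\|a\|_H/\varepsilon)$.

For the unit ball of the harmonic norm we have $a_k=1/\eta(k)$ and $\omega_m\le m$. Every noisy maximum then has error $\Omega(\ln\ln d/\varepsilon)$, while HSoftMax has error $O(1/\delta)$ for all $d$.

## 5 Other Variants of the Problem

The proofs for this section are in Appendix C.

### 5.1 Unequal sensitivities

Group the candidates into classes $C_l=\{i:2^{-l-1}b<b_i\le2^{-l}b\}$ for $l\ge0$. Let $K_l$ be the restriction of $K$ to a nonempty class $C_l$, and put $\Lambda=\max_l\omega_m(K_l)$. Note that $b\le\Lambda\le\omega_m(K)$.

**Theorem 5.1.**

1. Every sensitivity set satisfies $\operatorname{err}(K)=O(\Lambda/\varepsilon)$.
2. If $K$ is a symmetric set with its coordinates rescaled by positive factors, then $\operatorname{err}(K)\asymp\Lambda/\varepsilon$.
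3. Every sensitivity set satisfies $\operatorname{err}(K)=\Omega\big(\omega_m(K)/(\varepsilon\ln\ln(8d))\big)$.

The box with half-sides $b_i=1/\eta(i)$ has $\Lambda\le2$ and $\omega_m\asymp\ln\ln(8d)$. So symmetry cannot be dropped from Theorem 4.4. We do not know a formula that is tight for all sensitivity sets.

### 5.2 Algorithms that see the data

A private algorithm may inspect the records and not just the scores. When the size of the data set is unrestricted, this does not help, even for additive scores.

**Proposition 5.2.** Suppose an algorithm takes any finite multiset $D$ of vectors from $K$ and is $(\varepsilon,\delta)$-differentially private under adding or removing one vector. If its expected error for the scores $\sum_{h\in D}h$ is always at most $\alpha$, then $\alpha\ge\operatorname{err}(K)$.

## 6 Applications

The proofs for this section are in Appendix D.

### 6.1 Range-independent selection

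**Corollary 6.1.** The optimal errors are as follows, up to universal constants.

| Constraint on the change $h$ | $\varepsilon\cdot\operatorname{err}(K)$ |
|---|---|
| $\lVert h\rVert_p\le1$, with $1\le p\le\infty$ | $\min\{\ln d,\ p+\ln m\}$ |
| at most $s$ scores change, each by at most $1$ | $\ln\min\{d,sm\}$ |
| $h^*\le a$, for a nonincreasing $a$ | $a_1\ln\min\{d,m\}+\sum_{k\le d}a_k/k$ |
| $\lVert h\rVert_H\le1$, with $d$ large in terms of $m$ | $m$ |

The second row, with Theorem 4.3, removes both $n$ and $\beta$ from the guarantee of the choosing mechanism. The last row shows that the price of range independence can be polynomial in $1/\delta$.

**Corollary 6.2.** Let $\mathcal K\ne\{0\}$ be a uniformly bounded set of finitely supported sequences, closed under permuting and shrinking coordinates. Let $K^{(d)}$ be the closure of the set of its members supported on $[d]$. For any fixed $\varepsilon$ and $\delta$,
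$$\sup_d\operatorname{err}(K^{(d)})<\infty\iff\sup_{h\in\mathcal K}\|h\|_H<\infty .$$

### 6.2 Private learning over large classes

Suppose an example $z$ gives hypothesis $i$ a reward $r_i(z)$, such as its improvement in loss over a fixed baseline.

**Corollary 6.3.** Let $p\ge2$, and suppose $\|r(z)\|_p\le1$ for all $z$. There is an $(\varepsilon,\delta)$-differentially private learner that takes $n$ i.i.d. examples and outputs a hypothesis whose expected reward is within
$$O\Big(\sqrt{p/n}+\frac{p+\ln(\varepsilon/\delta)}{\varepsilon n}\Big)$$
of the best, whatever the number of hypotheses.

The next example is robust location estimation with a heavy-tailed kernel. Every record affects every candidate, and for $q\ge4$ the $\ell_2$ sensitivity can be arbitrarily large.

**Corollary 6.4.** Let $\Theta\subset\mathbb R^q$ be finite and $\rho$-separated, with $\rho\le1$. Then $\sum_j(1+\|\theta-z_j\|_2^2)^{-1}$ can be maximized over $\theta\in\Theta$, privately in the records $z_j$, with worst-case error $O\big((q\ln(3/\rho)+\ln m)/\varepsilon\big)$. This bound involves neither the diameter of $\Theta$ nor the number of records.

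## References

[ALMW25] D. Antonova, A. Laro, A. McMillan, L. Wolf. Private selection with heterogeneous sensitivities. arXiv:2501.05309.

[BDKT12] A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.

[BGH+23] M. Bun et al. Stability is stable: connections between replicability, privacy, and adaptive generalization. STOC 2023.

[BNS13] A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: pure vs. approximate differential privacy. APPROX-RANDOM 2013.

[BNSV15] M. Bun, K. Nissim, U. Stemmer, S. Vadhan. Differentially private release and learning of threshold functions. FOCS 2015.

[BU17] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.

[BUV14] M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

[CHS14] K. Chaudhuri, D. Hsu, S. Song. The large margin mechanism for differentially private maximization. NIPS 2014.

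[DK22] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022.

[DR14] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[EMMZ20] A. Epasto, M. Mahdian, V. Mirrokni, M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. arXiv:2010.11450.

[GDGK20] Q. Geng, W. Ding, R. Guo, S. Kumar. Tight analysis of privacy and utility tradeoff in approximate differential privacy. AISTATS 2020.

[KLNRS11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

[LT19] J. Liu, K. Talwar. Private selection from private candidates. STOC 2019.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[RS16] S. Raskhodnikova, A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. FOCS 2016.

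[SG25] T. Samakhoana, B. Grimmer. An elementary proof of the near optimality of LogSumExp smoothing. arXiv:2512.10825.

[SU17] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

## Appendix A: The Analysis of HSoftMax

We first prove the splitting lemma. We then bound the effect of each part of a change while the law of the threshold is held fixed. Finally we account for the shift of the threshold.

### A.1 Proof of Lemma 4.1

Start from $a=0$. While some $h\in K$ satisfies $\|a\vee h^*\|_H>\|a\|_H+\omega/m$, replace $a$ by $a\vee h^*$. The vector $a$ stays nonincreasing. After $j\le m$ steps that use $h^1,\dots,h^j$,
$$n_a=\max_{i\le j}n_{h^i}\le n_{|h^1|\vee\dots\vee|h^j|},$$
so $\|a\|_H\le\omega$. Since $m$ steps would give $\|a\|_H>\omega$, the process stops earlier. The final $a$ satisfies, for every $h\in K$,
$$\int_0^\infty\big(\eta(n_h(u))-\eta(n_a(u))\big)_+\,du\le\omega/m. \tag{2}$$

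Let $g_k$ be the Lebesgue measure of $\{u\ge0:\eta(k)\le2\eta(n_a(u))\}$. Then $g$ is nonincreasing, $g_1=a_1\le b$, and
$$\|g\|_H=\int_0^\infty\sum_{k\le d:\ \eta(k)\le2\eta(n_a(u))}\frac1k\,du\le2\|a\|_H\le2\omega .$$
Raise $g_1$ to $b$. Now $\|g\|_H\le3\omega$.

Given $h\in K$, let $E=\{u\ge0:\eta(n_h(u))>2\eta(n_a(u))\}$. Define $h'$ and $h''$ to have the signs of $h$ and the magnitudes
$$|h_i'|=\operatorname{Leb}\big([0,|h_i|)\setminus E\big),\qquad|h_i''|=\operatorname{Leb}\big([0,|h_i|)\cap E\big).$$
Then $h=h'+h''$, and both magnitudes are nondecreasing functions of $|h_i|$.

If $u<h_k^*$ and $u\notin E$, then $\eta(k)\le\eta(n_h(u))\le2\eta(n_a(u))$. Hence $(h')_k^*\le g_k$. By the definition of $E$ and by (2),
$$\|h''\|_H=\int_E\eta(n_h)\le2\int_E\big(\eta(n_h)-\eta(n_a)\big)\le2\omega/m .\qquad\blacksquare$$

### A.2 Properties of the soft step

**Lemma A.1.** The function $\phi$ is Lipschitz, and $R\le(b\ln(2m)+6\omega)/\lambda$. If $|u-u'|\le g_k$, then
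$$\phi(u)\le e^\lambda\phi(u')+(e^\lambda-1)\beta_k .$$

*Proof.* We have $\ln(1+mk^2)\le\ln(2m)+2\eta(k)$. Summation by parts gives $\lambda R\le b\ln(2m)+2\|g\|_H$, which proves the bound on $R$.

Since $\beta_l\le\beta_k$ for $l\ge k$,
$$\lambda|\psi'(v)|=\sum_l\frac{g_l-g_{l+1}}{v+\beta_l}\ge\frac{g_k}{v+\beta_k}.$$
Thus $g_k|\phi'|\le\lambda(\phi+\beta_k)$ everywhere except at $0$ and $R$. Taking $k=1$ shows that the continuous function $\phi$ is Lipschitz. For general $k$, the function $\ln(\phi+\beta_k)$ changes by at most $\lambda$ over an interval of length $g_k$, which is the last claim. $\blacksquare$

For a threshold $\tau$, define
$$W_S(\tau,x)=\sum_{i\in S}\phi(\tau-x_i),\qquad M(\tau,x)=\max\{1,W_{[d]}(\tau,x)\},\qquad Q_S=W_S/M\in[0,1].$$
When $\tau\le\max_ix_i$, the number $Q_S(\tau,x)$ is the probability that step 3 outputs a member of $S$.

**Lemma A.2.** If $(x-z)^*\le g$, then for all $\tau$ and $S$,
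$$Q_S(\tau,x)\le e^{2\lambda}Q_S(\tau,z)+5\lambda/m .$$

*Proof.* Let $\kappa=(e^\lambda-1)\sum_k\beta_k$. Since $\lambda\le1/16$, we have $\kappa\le2\lambda/m$. Apply Lemma A.1 to each coordinate, with $k$ its rank in $|x-z|$. Suppressing $\tau$, we get
$$W_S(x)\le e^\lambda W_S(z)+\kappa,\qquad M(z)\le e^\lambda M(x)+\kappa\le(e^\lambda+\kappa)M(x).$$
Therefore
$$Q_S(x)\le e^\lambda(e^\lambda+\kappa)Q_S(z)+\kappa\le e^{2\lambda}Q_S(z)+(1+e^\lambda)\kappa ,$$
and $(1+e^\lambda)\kappa\le5\lambda/m$. $\blacksquare$

The next lemma shows that the harmonic stability of PLSoftMax survives the softening.

**Lemma A.3.** For all $z,h\in\mathbb R^d$ and all $S$,
$$\int_{\mathbb R}|Q_S(\tau,z+h)-Q_S(\tau,z)|\,d\tau\le4\|h\|_H .$$

*Proof.* Fix $\tau$. For two inputs with weight vectors $w$ and $\tilde w$,
$$\Big|\frac{W_S}{M}-\frac{\tilde W_S}{\tilde M}\Big|\le\frac{|W_S-\tilde W_S|}{M}+\frac{\tilde W_S}{\tilde M}\cdot\frac{|M-\tilde M|}{M}\le\frac{2\|w-\tilde w\|_1}{M}.$$
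So along the segment $x=z+sh$, $0\le s\le1$, the function $s\mapsto Q_S(\tau,x)$ is Lipschitz, and for almost every $s$,
$$|\partial_sQ_S(\tau,x)|\le\frac{2\sum_i|h_i|\,|\phi'(\tau-x_i)|}{M(\tau,x)}. \tag{3}$$

Now fix $s$ and a nonempty $T\subseteq[d]$. As $\tau$ increases, $W_T(\tau,x)$ decreases from $|T|$ to $0$. Also $M\ge\max\{1,W_T\}$. Hence
$$\int_{\mathbb R}\frac{\sum_{i\in T}|\phi'(\tau-x_i)|}{M(\tau,x)}\,d\tau\le\int_0^{|T|}\frac{dv}{\max\{1,v\}}=1+\ln|T|\le2\eta(|T|).$$
Apply this to $T=\{i:|h_i|>u\}$ and integrate over $u$. It follows that the right side of (3) has integral at most $4\|h\|_H$ in $\tau$. Integrating over $s$ finishes the proof. $\blacksquare$

### A.3 Proof of Theorem 4.3

**Proof of 1.** A candidate of positive weight has $x_i>\tau-R$. Its distance from the maximum is therefore at most
$$\omega/\lambda+2L+R\le(7\omega+3b\ln(2m))/\lambda .$$

**Proof of 2.** Let $y=x+h$ with $h\in K$. Split $h=h'+h''$ by Lemma 4.1, and put $z=x+h'$. Write $\mathbb E_x$ for expectation over the threshold drawn on input $x$, so that $f_S(x)=\mathbb E_xQ_S(\tau,x)$. Lemma A.2 gives
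$$f_S(x)\le e^{2\lambda}\,\mathbb E_xQ_S(\tau,z)+5\lambda/m .$$

Because of $U$, the density of $\tau$ is at most $\lambda/\omega$. Lemma A.3 gives
$$\mathbb E_xQ_S(\tau,z)\le\mathbb E_xQ_S(\tau,y)+4\|h''\|_H\,\lambda/\omega\le\mathbb E_xQ_S(\tau,y)+8\lambda/m .$$

The maxima of $x$ and $y$ differ by at most $b$. Under such a shift, the density of $Z$ changes by a factor at most $e^\lambda$, except within distance $b$ of one endpoint of its support. That region has probability at most
$$\frac{e^\lambda-1}{2(e^{\lambda L/b}-1)}=\frac{e^\lambda-1}{2m}\le\frac\lambda m .$$
Since $0\le Q_S\le1$, we obtain $\mathbb E_xQ_S(\tau,y)\le e^\lambda f_S(y)+\lambda/m$.

Combining the three bounds,
$$f_S(x)\le e^{3\lambda}f_S(y)+(9e^{2\lambda}+5)\lambda/m\le e^\varepsilon f_S(y)+16\lambda/m ,$$
and $16\lambda/m=\varepsilon/m\le\delta$. $\blacksquare$

## Appendix B: Proofs for Section 4.2

Let $t=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. By (1), if $x-y$ is a sum of $2t$ members of $K$, then
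$$f_S(x)\le e^2f_S(y)+7\delta/\varepsilon. \tag{4}$$

**Lemma B.1.** Let $K$ be any sensitivity set. If $f$ is private and $\alpha$-approximate, then $b\le20\varepsilon\alpha$. If it is also $\alpha$-approximate in the worst case, then $b\ln m\le22\varepsilon\alpha$.

*Proof.* Choose $i$ with $be_i\in K$. Approximation gives $f_i(tbe_i)\ge1-\alpha/(tb)$ and $f_i(-tbe_i)\le\alpha/(tb)$. By (4), $(1+e^2)\alpha/(tb)\ge57/64$. Hence $\alpha\ge tb/10\ge b/(20\varepsilon)$.

For the second claim, let $n=\lfloor2\alpha/b\rfloor+1$. Then $f_i(\frac{nb}2e_i)=1$ and $f_i(-\frac{nb}2e_i)=0$. By (1), $e^{n\varepsilon}\ge1+\varepsilon/\delta\ge m$. Hence $b\ln m\le\varepsilon(2\alpha+b)\le22\varepsilon\alpha$. $\blacksquare$

### B.1 Proof of Theorem 4.4

**Upper bounds.** Theorem 4.3 gives the bound on $\operatorname{err}_{\rm wc}$. Symmetry gives $\omega_m\ge b\,\eta(\min\{m,d\})$. So the bound on $\operatorname{err}$ follows from Theorem 4.3 if $m\le d$, and from Theorem 3.1 if $m>d$.

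**Setup for the lower bounds.** Let $f$ be private and $\alpha$-approximate. By Lemma B.1, it suffices to prove $\omega_m=O(\varepsilon\alpha)$.

Replace $f(x)$ by the average of $P^{-1}f(Px)$ over all permutation matrices $P$. Privacy and approximation are preserved, and now $f(Px)=Pf(x)$. In particular, equal scores receive equal probabilities.

Put $r=\lfloor\varepsilon/(64\delta)\rfloor\ge1$. Then $m\le128r$, so $\omega_m\le128\,\omega_r$. Choose $h^1,\dots,h^r\in K$ such that $v=|h^1|\vee\dots\vee|h^r|$ has $\|v\|_H=\omega_r$. By symmetry we may assume that $v$ is nonincreasing. Give each index $k$ a color $c\in[r]$ with $v_k=|h_k^c|$.

If $d<256$, then $\omega_r\le b\,\eta(d)\le8b$, and Lemma B.1 finishes the proof. Assume $d\ge256$.

**The staircase.** Let $J\ge1$ be the largest integer with $16^{J+1}\le d$. For $0\le j\le J$, let $I_j=\{k:16^j\le k<16^{j+1}\}$. For $0\le j<J$, let $\gamma_j=v_{16^{j+1}}$. Put $T=I_0\cup\dots\cup I_{J-1}$, and define
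$$x_k=t\sum_{l=j}^{J-1}\gamma_l\quad(k\in I_j,\ j<J),\qquad x_k=0\quad(k\notin T).$$
If $k\in I_j$ and $j<J$, then $16k\in I_{j+1}$ and
$$x_k-x_{16k}=t\gamma_j\le t\,v_k. \tag{5}$$

**Exchanging candidates.** Partition $T$ into at most $2r$ parts according to color and to the parity of $j$. Fix a part $S$, of color $c$. The pairs $\{k,16k\}$ for $k\in S$ are disjoint, because $S$ and $16S=\{16k:k\in S\}$ lie in blocks of opposite parity. Let $y$ be obtained from $x$ by exchanging the two scores in each pair.

By (5), $x-y=t(u-u')$, where $u$ is supported on $S$, $0\le u\le|h^c|$, and $u'$ is a permutation of $u$. Both $u$ and $-u'$ belong to $K$, so (4) applies:
$$f_S(x)\le e^2f_S(y)+7\delta/\varepsilon=e^2f_{16S}(x)+7\delta/\varepsilon .$$

The set $16T$ consists of one sixteenth of each of $I_1,\dots,I_J$, and $f(x)$ is constant on each block. Thus $f_{16T}(x)\le1/16$. Summing over the parts,
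$$f_T(x)\le\frac{e^2}{16}+\frac{14r\delta}{\varepsilon}\le\frac{e^2}{16}+\frac{14}{64}<\frac34 .$$
So a candidate of score $0$ is chosen with probability at least $1/4$. Hence $\alpha\ge\frac t4\sum_{j<J}\gamma_j$.

**Conclusion.** The sum of $1/k$ over $16^j\le k<16^{j+1}$ is at most $\eta(15)<4$, and $d<16^{J+2}$. Therefore
$$\omega_r\le4\sum_{j=0}^{J+1}v_{16^j}\le8b+4\sum_{j<J}\gamma_j\le160\,\varepsilon\alpha+32\,\varepsilon\alpha .\qquad\blacksquare$$

### B.2 Proof of Theorem 4.5

Let $B=256$. If $d<10B^2$, then $\|a\|_H=O(b)$ and Lemma B.1 applies. Otherwise let $J\ge2$ be the largest integer with $10B^J\le d$. For $j\ge1$, choose $q_j$ with $\Pr[Z_1>q_j]=B^{-j}$.

Fix $1\le j\le J$ and put $n=5B^j$. The maximum of $n$ noise variables is at most $q_j$ with probability at most $e^{-5}$. It exceeds $q_{j+1}$ with probability at most $5/B$. These two probabilities sum to less than $0.027$.

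Take disjoint sets $S,S'$ of size $n$. Let $x^\pm$ equal $\pm ta_n$ on $S$ and $0$ on $S'$. Give all other candidates a common score so low that, together, they win with probability at most $0.001$ on either input.

Suppose $ta_n>q_{j+1}-q_j$. Then $f_S(x^+)\ge0.97$ and $f_S(x^-)\le0.03$. Since $a_n\mathbf 1_S\in K$, this contradicts (4). Hence $q_{j+1}-q_j\ge t\,a_{5B^j}$.

Now consider the input $(q_J-q_1)e_1$. With probability at least $1/2$, we have $Z_1\le q_1$ and $Z_i>q_J$ for some $i\ne1$. In that event candidate $1$ loses. So
$$\alpha\ge\frac{q_J-q_1}{2}\ge\frac t2\sum_{j=1}^{J-1}a_{5B^j}.$$
Cutting the harmonic sum at the points $5B^j$ gives $\|a\|_H=O\big(b+\sum_{j=1}^{J-1}a_{5B^j}\big)=O(\varepsilon\alpha)$. $\blacksquare$

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 5.1

**Proof of 1.** We first select a class. Let $X_l$ be the top score in $C_l$. For each nonempty class except the last, release
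$$X_l-\max_{l'>l}X_{l'}+N_l,$$
where the $N_l$ are independent Laplace variables of scale $16b\,2^{-l/2}/\varepsilon$. The $l$-th difference has sensitivity at most $2^{1-l}b$. By the Laplace mechanism and basic composition [DR14], the release is purely private with parameter $\sum_l\varepsilon2^{-l/2}/8\le\varepsilon/2$.

Choose the first class whose released value is nonnegative, or the last class if there is none. Either decision at class $l$ lowers the best score still available by at most $|N_l|$. The expected loss is thus at most $\sum_l\mathbb E|N_l|=O(b/\varepsilon)$.

Inside the chosen class, select with parameters $(\varepsilon/2,\delta/2)$, which leave $m$ unchanged. Use HSoftMax if $|C_l|\ge m$, and the exponential mechanism otherwise. Since
$$\omega_m(K_l)\ge2^{-l-1}b\,\eta(\min\{m,|C_l|\}),$$
Theorems 4.3 and 3.1 bound this loss by $O(\omega_m(K_l)/\varepsilon)$. Composition gives privacy.

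**Restriction.** For the lower bounds we use the following fact. If $|C|\ge2$ and a sensitivity set $K'\subset\mathbb R^C$ is contained in the restriction of $K$ to $C$, then $\operatorname{err}(K')\le\operatorname{err}(K)$.

To see this, let $f$ be private for $K$ and $\alpha$-approximate. Give the candidates outside $C$ the score $-N$, run $f$, and replace any output outside $C$ by a fixed member of $C$. The result is private for $K'$. It is $\alpha$-approximate on inputs whose coordinates are all at least $-N$. By Tychonoff's theorem these functions have a pointwise cluster point as $N\to\infty$, and it has both properties everywhere.

**Proof of 2.** Write $K=\operatorname{diag}(b_1,\dots,b_d)K^0$ with $K^0$ symmetric. Let $K_l^0$ be the restriction of $K^0$ to $C_l$. Then
$$2^{-l-1}b\,K_l^0\subseteq K_l\subseteq2^{-l}b\,K_l^0 .$$
Restriction and Theorem 4.4 give $\operatorname{err}(K)=\Omega(\omega_m(K_l)/\varepsilon)$. For a class of size one, use Lemma B.1 instead.

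**Proof of 3.** Let $v=|h^1|\vee\dots\vee|h^m|$ attain $\omega_m(K)$. Fix $k$ with $s=v_k^*>0$, and let $C$ consist of $k$ largest coordinates of $v$. Then $K$ contains two sets that are symmetric on their own coordinates:

- The vectors on $C$ with at most one nonzero entry, of magnitude at most $s$. Their width is $s\,\eta(\min\{k,m\})$.
- A cube of half-side $s$ on $\lceil k/m\rceil$ coordinates, since some $|h^j|$ is at least $s$ on that many coordinates. Its width is $s\,\eta(\lceil k/m\rceil)$.

Both widths are $O(\varepsilon\operatorname{err}(K))$, by restriction and Theorem 4.4, or by Lemma B.1 if only one coordinate is involved. Since $\eta(nn')\le\eta(n)+\eta(n')$, we get $v_k^*\,\eta(k)=O(\varepsilon\operatorname{err}(K))$. Divide by $k\eta(k)$ and sum, using $\sum_{k\le d}1/(k\eta(k))\le1+\ln\eta(d)$. $\blacksquare$

### C.2 Proof of Proposition 5.2

We average over all data sets with the same scores, as is done for linear queries in [BDKT12].

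Let $G$ be the group of finitely supported functions $z:K\to\mathbb Z$. Let $D(z)$ contain $|z(h)|$ copies of $\operatorname{sgn}(z(h))\,h$ for each $h\in K$. Its score vector is $\sigma(z)=\sum_hz(h)h$. The homomorphism $\sigma$ is onto $\mathbb R^d$, because $K$ contains a segment of every axis. Its kernel is abelian and therefore has a translation-invariant mean.

Define $f(x)$ as the mean, over $w\in\ker\sigma$, of the algorithm's output distribution on $D(z+w)$, where $\sigma(z)=x$. By invariance, the choice of $z$ does not matter. The error bound is preserved by the mean, so $f$ is $\alpha$-approximate.

To represent $x+h$ with $h\in K$, increase $z(h)$ by one. This adds or removes exactly one record in every $D(z+w)$. The privacy inequality is also preserved by the mean, so $f$ is private for $K$. $\blacksquare$

## Appendix D: Proofs for Section 6

**Proof of Corollary 6.1.** By Theorem 4.4 it suffices to estimate $\omega_m$. Let $v$ be the coordinatewise maximum of the magnitudes of $m$ permitted vectors.

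*Row 1.* We have $v_k^*\le\min\{1,(m/k)^{1/p}\}$, so $\omega_m\le\min\{\eta(d),\eta(m)+p\}$. Unit vectors give $\omega_m\ge\eta(\min\{d,m\})$. The vector with $\min\{d,\lfloor e^p\rfloor\}$ entries equal to $1/e$ gives $\omega_m\ge\min\{\ln d,p\}/e$.

*Row 2.* Here $\omega_m=\eta(\min\{d,sm\})$.

*Row 3.* We have $v_k^*\le a_{\lceil k/m\rceil}$. For $j\ge2$, the sum of $1/k$ over $(j-1)m<k\le jm$ is at most $2/j$. So $\omega_m\le a_1\eta(\min\{d,m\})+2\|a\|_H$. Each of $a_1\eta(\min\{d,m\})$ and $\|a\|_H$ is also a lower bound.

*Row 4.* The triangle inequality gives $\omega_m\le m$. Choose $n_1<\dots<n_m\le d$ with $\eta(n_{j+1})\ge2\eta(n_j)$, and take $h^j=\mathbf 1_{[n_j]}/\eta(n_j)$. With $n_0=0$, the coordinates in $(n_{j-1},n_j]$ contribute at least $1/2$ to $\|v\|_H$. Hence $\omega_m\ge m/2$. $\blacksquare$

**Proof of Corollary 6.2.** Apply Theorem 4.4 together with $\omega_1\le\omega_m\le m\,\omega_1$. $\blacksquare$

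**Proof of Corollary 6.3.** Run HSoftMax on $\sum_jr(z_j)$, with $K$ the $\ell_p$ ball of radius $2$. By Theorem 4.3 and Row 1, the empirical reward of the output is within $O((p+\ln m)/(\varepsilon n))$ of the best.

Let $\xi_j$ be independent random signs. Symmetrization, Khintchine's inequality and the triangle inequality in $\ell_{p/2}$ give
$$\mathbb E\Big\|\frac1n\sum_jr(z_j)-\mathbb Er\Big\|_\infty\le\frac2n\,\mathbb E\Big\|\sum_j\xi_jr(z_j)\Big\|_p\le\frac{2\sqrt p}{n}\,\mathbb E\Big\|\sum_jr(z_j)^2\Big\|_{p/2}^{1/2}\le2\sqrt{\frac pn}.$$
Passing from empirical to expected reward costs at most twice this amount. $\blacksquare$

**Proof of Corollary 6.4.** One record contributes $h_\theta=(1+\|\theta-z\|_2^2)^{-1}\le1$. If $h_\theta>u$, then $\|\theta-z\|_2\le u^{-1/2}$. A volume comparison gives $n_h(u)\le(3/(\rho\sqrt u))^q$ for $0<u<1$.

Let $K$ consist of all vectors in $[-1,1]^\Theta$ that satisfy these bounds. Then
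$$\omega_m(K)\le\int_0^1\Big(1+\ln m+q\ln\frac{3}{\rho\sqrt u}\Big)du=1+\ln m+q\Big(\ln\frac3\rho+\frac12\Big).$$
Theorem 4.3 completes the proof. $\blacksquare$
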